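\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PSD}{\mathrm{PSD}}

\title{The Polynomial Stein Discrepancy Determines Moments\\ Only for Gaussian and Student-$t$ Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a Gaussian target, a sample distribution whose polynomial Stein discrepancy (PSD) of order $k$ is zero has the correct moments up to order $k$. We ask which other targets enjoy such a guarantee if the polynomial order may be taken as large as we please. We answer the question for smooth positive densities on $\R^d$ that vanish at infinity. For $d\ge2$ and $k\ge3$, a PSD of some finite order determines the first $k$ moments if and only if the target is Gaussian or multivariate Student-$t$. The $t$ distributions need order exactly $k+2$, whatever their scale matrix. The same classification holds for the mean and covariance if $d=2$, or if the target is symmetric or radially decreasing. Among targets with all moments finite, only Gaussians have their mean determined at any order. The proofs rest on a degree bound for polynomial solutions of the Stein equation, which we obtain from the blow-up of polynomial gradient flows.
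\end{abstract}

\section{Introduction}\label{sec:intro}

Stein discrepancies \citep{gorham2015} compare a distribution $Q$, usually the output of a sampler, with a target $P$ that is known up to a normalising constant. Since samples are mostly used to estimate moments, it matters whether a discrepancy can be zero, or close to it, while these are wrong. Standard kernel Stein discrepancies do not control moments. \citet{kanagawa2022} repair this with specially designed kernels, at a cost that is quadratic in the sample size.

The polynomial Stein discrepancy (PSD) of \citet{srinivasan2025} is computable in linear time because it checks only finitely many Stein identities, one for each monomial of degree at most $r$. Their Proposition~1 shows that, for Gaussian $P$, these identities are equivalent to matching the moments up to order $r$. Their Appendix~C.6 shows that the identities with $r=1$ do not track the mean of a Rosenbrock target, and observes that those of higher order are hard to interpret. This leaves a possibility open. The identities of a higher order might \emph{combine} to give the low-order moments exactly, so that a non-Gaussian target would merely need a larger $r$. For which targets does this happen?

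The positive results that we know of start from a given family. \citet{liu2018} relate exact estimation to solvability of the Stein equation, and show that linear features recover the mean and covariance of a Gaussian. \citet{nguyen2026} identify the moments detected by a first order variant of PSD, again for Gaussian targets. The same equation decides when the control variates of \citet{assaraf1999} and \citet{mira2013} achieve zero variance. In one dimension, the link between polynomial Stein identities and the Pearson family is classical \citep{diaconis1991}. Multivariate $t$ distributions have polynomial Stein kernels \citep{mijoule2023}, but PSD can use only those polynomial vector fields that are gradients.

The closest classification is that of \citet{bakry2021}, who study symmetric diffusion operators that map the polynomials of each degree into themselves. Our question imposes no such invariance, and no bound on the degree of the solution. In this respect it resembles the problem of \citet{khavinson1992} on domains in which the Dirichlet problem with polynomial data has polynomial solutions.

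We show that a higher order does rescue one non-Gaussian family, the multivariate $t$ distributions, and that in dimension $d\geq 2$ it rescues no other. There are two steps. The first is a universal degree bound: a moment of order $k$ that is determined by PSD of any order is already determined at order $k+2$. The second is a rigidity argument at the mode of $P$, which recovers the whole density from four derivatives.

Section~\ref{sec:background} fixes notation. Section~\ref{sec:main} states the results and their consequences for testing, Section~\ref{sec:examples} works through some benchmark targets, and Section~\ref{sec:conclusion} records what remains open. The longer proofs are in the appendices.

\section{Background}\label{sec:background}

\subsection{Polynomial Stein Discrepancy}

Throughout, $P$ has a positive $C^\infty$ density $p$ on $\R^d$, and $p(x)\to0$ as $\|x\|\to\infty$. Put $V=-\log p$. The second order Langevin--Stein operator is
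\[
\A f=\Delta f-\D f=\frac{\nabla\cdot(p\nabla f)}{p},\qquad\text{where}\quad \D f=\nabla V\cdot\nabla f .
\]
Let $\Pi_r$ denote the real polynomials of degree at most $r$, and $\Pi_r^0$ those among them that vanish at the origin. The PSD of order $r$ is
\[
\PSD_r(Q)=\Big(\sum_{1\le|\alpha|\le r}\E_Q[\A x^\alpha]^2\Big)^{1/2}.
\]

We call the order $r$ \emph{admissible} if $\Delta f$ and $\D f$ are $P$-integrable for every $f\in\Pi_r$. Since $\Delta\Pi_r=\Pi_{r-2}$, this implies $\E_P(1+\|x\|)^{r-2}<\infty$. It also implies $\PSD_r(P)=0$. Indeed, if $\chi\in C_c^\infty$ equals one near the origin, then
\[
\E_P[\chi(x/R)\A f]=-R^{-1}\E_P[(\nabla\chi)(x/R)\cdot\nabla f],
\]
and dominated convergence as $R\to\infty$ gives $\E_P[\A f]=0$.

\subsection{Goodness-of-Fit Testing}\label{ssec:test}

Let $z(x)$ be the vector of features $\A x^\alpha$, $1\le|\alpha|\le r$. For independent samples $x^{(1)},\dots,x^{(n)}$ from $Q$, the test statistic is
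\[
T_n=\frac1{n-1}\sum_{i\ne j}z(x^{(i)})^\top z(x^{(j)}).
\]
The asymptotic test of level $a$ \citep{jitkrittum2017,srinivasan2025} rejects $Q=P$ if $T_n$ exceeds the $(1-a)$-quantile of $\sum_i\hat\omega_i(Z_i^2-1)$. Here the $Z_i$ are independent standard normal variables and the $\hat\omega_i$ are the eigenvalues of the sample covariance matrix of $z$.

\section{Exact Determination of Moments}\label{sec:main}

\subsection{Formulation}

Let $r$ be admissible and let $h$ be a $P$-integrable polynomial. We say that $\PSD_r$ \emph{determines} $h$ if
\[
\PSD_r(Q)=0\quad\Longrightarrow\quad\E_Q[h]=\E_P[h]
\]
for every probability measure $Q$ under which these expectations exist. The following elementary duality converts this into a question about the Stein equation. Its ``if'' part is the observation of \citet{liu2018} mentioned above.

\begin{proposition}\label{prop:dual}
$\PSD_r$ determines $h$ if and only if $\A f=h-\E_P[h]$ for some $f\in\Pi_r$. If it does not, there is a distribution $Q$ with a smooth density between $p/2$ and $3p/2$ such that $\PSD_r(Q)=0$ and $\E_Q[h]\ne\E_P[h]$.
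\end{proposition}

\begin{proof}
The ``if'' part is immediate. Suppose that no such $f$ exists. Then $h$ is not in the finite-dimensional space $W=\R+\A\Pi_r$. Because $p>0$, the linear functionals $\eta\mapsto\E_P[\eta u]$ on $C_c^\infty$ distinguish continuous functions $u$. So there is $\eta\in C_c^\infty$ with $\E_P[\eta u]=0$ for all $u\in W$ and $\E_P[\eta h]\neq0$. Scale it so that $|\eta|\le1/2$, and give $Q$ the density $(1+\eta)p$.
\end{proof}

In particular, determination is unaffected by translations and rotations of $\R^d$, and by positive reweighting of the monomials.

\subsection{A Bound on the Useful Order}

The degree of $\A f$ can be smaller than that of $f$, since terms in $\nabla V\cdot\nabla f$ may cancel. The next result limits the cancellation without any assumption on the form of $V$.

\begin{proposition}\label{prop:degree}
Let $f$ be a polynomial of degree $n\ge3$ such that $h=\A f$ is a polynomial, and suppose that $\E_P\|x\|^{n-2}<\infty$.
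\begin{enumerate}
\item[(i)] $h\neq0$ and $\deg h\ge n-2$.
\item[(ii)] If all moments of $P$ are finite, then $\deg h\ge n-1$.
\item[(iii)] If $h$ is bounded above or bounded below, then $n$ is even.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:degree} contains the proof. The flow of $\nabla f$ sends an open set to infinity in finite time, and $h$ is the rate at which probability mass changes along this flow. If $h$ has low degree, too much mass reaches the tails.

By Propositions~\ref{prop:dual} and~\ref{prop:degree}, a polynomial of degree $k$ that is determined at some admissible order is determined at an order of at most $k+2$. This improves to $k+1$ if all moments are finite. Section~\ref{sec:examples} shows that both bounds are attained.

\subsection{Classification of Targets}

A multivariate Student-$t$ distribution has density proportional to
\[
\big(1+(x-\mu)^\top\Sigma^{-1}(x-\mu)/\nu\big)^{-(\nu+d)/2},
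\]
where $\Sigma$ is any positive-definite matrix. For $d=1$, a Pearson type IV distribution has $V'(x)=(x-x_0)/D(x)$, where $D$ is a positive polynomial of degree two; this includes the $t$ distributions. We call $P$ \emph{symmetric} if $p(x_0+x)=p(x_0-x)$ for some $x_0$ and all $x$. We call it \emph{radially decreasing} if $(x-x_0)\cdot\nabla p(x)<0$ for some $x_0$ and all $x\ne x_0$.

\begin{theorem}\label{thm:main}
Let $k\ge2$ and $\E_P\|x\|^k<\infty$. If $k=2$, assume in addition that $d\le2$, or that $P$ is symmetric, or that $P$ is radially decreasing. The following are equivalent.
\begin{enumerate}
\item[(a)] For some admissible $r$, $\PSD_r$ determines every polynomial of degree at most $k$.
\item[(b)] $P$ is Gaussian or multivariate Student-$t$, or $d=1$ and $P$ is of Pearson type IV.
\end{enumerate}
The smallest $r$ in (a) is $k$ if $P$ is Gaussian, and $k+2$ in the other cases.
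\end{theorem}

We prove Theorem~\ref{thm:main} in Appendix~\ref{app:main}. Two consequences are worth noting. If PSD determines the first three moments of a target, then it determines every moment that exists. Also, the list in (b) is invariant under invertible affine maps, so whitening cannot make an excluded target satisfy (a).

When all moments are finite, much less than (a) forces the target to be Gaussian.

\begin{theorem}\label{thm:light}
Suppose that all moments of $P$ are finite, and let $r$ be any admissible order.
\begin{enumerate}
\item[(a)] If $\PSD_r$ determines $\theta\cdot x$ for some $\theta\neq0$, then $\theta\cdot x$ is Gaussian under $P$. Hence $\PSD_r$ determines the mean vector only if $P$ is Gaussian.
\item[(b)] If $\PSD_r$ determines the single statistic $\|x\|^2$, then $P$ is Gaussian.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:light}.

\subsection{Goodness-of-fit Test}

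Determination marks the exact boundary of consistency for the test in Section~\ref{ssec:test}.

\begin{corollary}\label{cor:test}
Let $r$ be admissible, with $\E_P\|z\|^2<\infty$. If $\PSD_r$ determines $h$, the power of the test tends to one against every $Q$ with $\E_Q\|z\|^2<\infty$ and $\E_Q[h]\ne\E_P[h]$. Otherwise there is a $Q$ with $\E_Q[h]\ne\E_P[h]$ against which the power tends to the level $a$.
\end{corollary}

\begin{proof}
The critical value converges to the $(1-a)$-quantile of $\sum_i\omega_i(Z_i^2-1)$, where the $\omega_i$ are the eigenvalues of $\mathrm{cov}_Q(z)$. In the first case $T_n/n\to\PSD_r(Q)^2>0$. In the second, take $Q$ from Proposition~\ref{prop:dual}, so that $\E_Q[z]=0$ and $\mathrm{cov}_Q(z)\neq0$. Writing $\bar z$ for the sample mean,
\[
T_n=\frac n{n-1}\Big(\|\sqrt n\,\bar z\|^2-\frac1n\sum_{i}\|z(x^{(i)})\|^2\Big)\xrightarrow{d}\sum_i\omega_i(Z_i^2-1),
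\]
and this limit has a continuous distribution.
\end{proof}

For instance, a logistic regression posterior with a Gaussian prior has all moments and is not Gaussian. Hence, for every data set and every $r$, some distribution with the wrong mean is rejected no more often than the posterior itself as $n\to\infty$.

\section{Examples}\label{sec:examples}

\subsection{Student-$t$ Targets}

Let $p(x)\propto(1+\sum_l\lambda_lx_l^2)^{-(\nu+d)/2}$ with $\lambda_l>0$ and $\nu>1$. For the cubic
\[
f_i(x)=x_i\Big(\frac1{\lambda_i}+\sum_l\frac{\lambda_lx_l^2}{\lambda_i+2\lambda_l}\Big)
\]
one finds
\[
\A f_i=-\Big(\nu+d-\frac43-\sum_l\frac{2\lambda_l}{\lambda_i+2\lambda_l}\Big)x_i .
\]
The last bracket is at least $\nu-1$, so $\PSD_3$ determines the mean. In contrast, Appendix~\ref{app:suff} shows that $\PSD_2$ determines no non-constant polynomial.

Applying the same formula in each coordinate shows that $\PSD_3$ determines the mean of a product of univariate $t$ distributions. Theorem~\ref{thm:main} therefore does not extend to $k=1$. Such a product is symmetric and, for $d\ge2$, is not a multivariate $t$, so no order determines all of its second moments.

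\subsection{Rosenbrock Target}

Let $V=(x_1-\mu)^2+b(x_2-x_1^2)^2$ up to a constant, with $b>0$. Since $x_2$ is not Gaussian, Theorem~\ref{thm:light} shows that no order determines its mean. Nor does any order determine the mean of the Gaussian coordinate $x_1$. By Appendix~\ref{app:light}, a solution of $\A f=\mu-x_1$ would have the form $f=x_1/2+\tilde f(x_2)$, and then $\A f$ would contain the term $-2bx_1^3$.

The restriction to gradient fields is responsible for this. The first order operator $g\mapsto\nabla\cdot g-g\cdot\nabla V$ maps the affine field $(1,2x_1)$ to $-2(x_1-\mu)$. So the first order PSD of \citet{nguyen2026} determines the mean of $x_1$ using fields of degree one.

\subsection{Funnel Target}

In the funnel of \citet{neal2003}, $x_1\sim\mathcal N(0,\sigma^2)$ and $x_2\mid x_1\sim\mathcal N(0,e^{x_1})$. All moments are finite, and
\[
\A(x_1+x_2^2/4)=-x_1/\sigma^2 .
\]
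Thus $\PSD_2$ determines the mean of $x_1$, although $\PSD_1$ does not. By Theorem~\ref{thm:light}, no order determines the mean of $x_2$.

\section{Conclusion}\label{sec:conclusion}

Raising the polynomial order extends the exact moment guarantee of PSD from Gaussian to Student-$t$ targets. Apart from the skewed Pearson laws in one dimension, it extends no further once three moments are required. For a $t$ target, order four is needed to determine the covariance. Our results concern exact determination, and do not preclude good approximate control of moments for other targets.

We have not settled the case $k=2$ when $d\ge3$ and $P$ is asymmetric, is not radially decreasing and has an infinite moment. We expect the classification to hold there too. The heavy-tailed targets whose mean alone is determined also remain to be classified.

Full support is essential to our results. For the gamma density $p(x)\propto x^ae^{-x}$ with $a>0$, we have $\A x^{k+1}=(k+1)((k+a)x^{k-1}-x^k)$, so order $k+1$ determines the first $k$ moments. A classification on general domains would be a natural next step.

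\appendix

\section{Proof of Proposition \ref{prop:degree}}\label{app:degree}

For a polynomial $f$, let $\varphi_t$ be the flow of $\dot x=\nabla f(x)$, and write $\rho=\|x\|$. We begin with a quantitative form of the familiar fact that such flows are incomplete when $\deg f\geq3$.

\begin{lemma}\label{lem:escape}
Let $f$ have degree $n\ge2$, and suppose that its leading form is positive somewhere. There are a non-empty, forward-invariant open set $U\subset\{\rho>1\}$ and constants $c,C>0$ such that $c\rho^{n-1}\le\dot\rho\le C\rho^{n-1}$ on $U$.
\end{lemma}

\begin{proof}
By Euler's identity, there is $M\ge0$ with $x\cdot\nabla f\ge nf-M\rho^{n-1}$ for $\rho\ge1$. Choose $a>0$ smaller than the maximum of the leading form on the unit sphere. Put
\[
\psi(\rho)=a\rho^n+(M+1)\rho^{n-1},\qquad U=\{\rho>1,\ f>\psi(\rho)\}.
\]
The set $U$ is open and non-empty. On it,
\[
\dot\rho=\frac{x\cdot\nabla f}\rho\ge na\rho^{n-1}+\big(n(M+1)-M\big)\rho^{n-2}>\psi'(\rho)\ge na\rho^{n-1},
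\]
and hence $\dot f=\|\nabla f\|^2\ge\dot\rho^2>\psi'(\rho)\dot\rho$. So $\rho$ and $f-\psi(\rho)$ both increase, which makes $U$ forward-invariant. The upper bound follows from $\dot\rho\le\|\nabla f\|$.
\end{proof}

Let $h=\A f$. By Liouville's formula, the logarithmic derivative in $t$ of $p(\varphi_tx)\det D\varphi_t(x)$ is $h(\varphi_tx)$. Let $\Omega_t$ be the open set on which $\varphi_t$ is defined. A change of variables gives, for $t\in\R$ and measurable $u\ge0$,
\begin{equation}\label{eq:mass}
\int_{\Omega_t}u(\varphi_tx)\,e^{I_t(x)}p(x)\,dx\le\E_P[u],\qquad\text{where}\quad I_t(x)=\int_0^th(\varphi_sx)\,ds,
\end{equation}
with equality if the flow is complete. Take $u=\|x\|^m$, multiply by $e^{-t}$ and integrate over $t>0$. Writing $T(x)$ for the forward existence time, we obtain that if $\E_P\|x\|^m<\infty$ then
\begin{equation}\label{eq:finite}
\int_0^{T(x)}e^{-t}\|\varphi_tx\|^me^{I_t(x)}\,dt<\infty\quad\text{for almost every }x.
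\end{equation}

Now let $n\ge3$, and suppose that the leading form of $f$ is positive somewhere. For $x\in U$, Lemma~\ref{lem:escape} shows that $T(x)<\infty$, that $\rho\to\infty$ as $t\to T(x)$, and that
\begin{equation}\label{eq:rates}
\int_0^{T}\rho^{n-3}dt<\infty,\qquad\int_0^t\rho^{n-2}ds\le c^{-1}\log\rho(t),\qquad\int_0^{T}\rho^{n-2}dt=\infty .
\end{equation}

For (i) and (ii), the sign condition on $f$ can be arranged by replacing $(f,h)$ with $(-f,-h)$. If $h\in\Pi_{n-3}$, then $I_t(x)$ is bounded on $[0,T(x))$ by \eqref{eq:rates}. The integral in \eqref{eq:finite} with $m=n-2$ then diverges on $U$, which proves (i). If $h\in\Pi_{n-2}$, then $e^{I_t}\ge\rho(t)^{-K}$ on $U$ for a constant $K$. The integral with $m=K+n-2$ then diverges on $U$, which proves (ii).

For (iii), change signs so that $h$ is bounded below. If the leading form of $f$ were positive somewhere, $I_t(x)$ would be bounded below on $[0,T(x))$ for $x\in U$, and we would again contradict \eqref{eq:finite} with $m=n-2$. So the leading form is nowhere positive, and $n$ is even. \qed

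\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Sufficiency}\label{app:suff}

For Gaussian $P$, order $k$ suffices by Proposition~1 of \citet{srinivasan2025}. No smaller order does, because $\A\Pi_r\subset\Pi_r$.

In the other cases of (b), after a translation, $\nabla V=Ax/D(x)$. Here $A$ is positive definite and $D$ is a quadratic polynomial with $D\ge c(1+\|x\|^2)$ for some $c>0$. For $f\in\Pi_r$, both $\Delta f$ and $\D f$ are $O((1+\|x\|)^{r-2})$, so the order $k+2$ is admissible.

The operator $N=Ax\cdot\nabla$ is diagonal on the monomials in an eigenbasis of $A$, with positive eigenvalues on the non-constant ones. It is therefore a degree-preserving bijection of $\Pi^0_{k+2}$. For $u\in\Pi_k^0$ let $f_u=N^{-1}(Du)$. Then $\D f_u=u$, so
\[
\A f_u=\Delta f_u-u\in\{h\in\Pi_k:\E_P[h]=0\}.
\]
If $u\ne0$ then $\deg f_u=\deg u+2\ge3$, and $\A f_u\ne0$ by Proposition~\ref{prop:degree}(i). The map $u\mapsto\A f_u$ is thus an injection between spaces of equal dimension, and so is onto. By Proposition~\ref{prop:dual}, $\PSD_{k+2}$ determines all of $\Pi_k$.

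Finally, if $f\in\Pi_r$ and $\A f$ is a polynomial, the growth bound above gives $\deg\A f\le r-2$. So no polynomial of degree $k$ is determined below order $k+2$. The same holds for $k=1$.

\subsection{Reduction to a First Order Equation}\label{app:reduce}

Assume (a). Since $V\to\infty$, it has a global minimum, which we place at the origin.

The operator $\D$ is injective on polynomials vanishing at the origin. Indeed, if $\D f=0$ then $V$ is constant along the orbits of $\pm\nabla f$. If $f$ is not constant, one of these orbits is unbounded: this is clear in degree one, and follows from Lemma~\ref{lem:escape} otherwise. That contradicts $V\to\infty$.

For $1\le j\le k$, let $E_j=\{f\in\Pi^0_{j+2}:\D f\in\Pi_j\}$. By Propositions~\ref{prop:dual} and~\ref{prop:degree}(i), for each $h\in\Pi_j^0$ there is $f\in\Pi^0_{j+2}$ with $\A f=h-\E_P[h]$. This $f$ lies in $E_j$, because $\D f=\Delta f-\A f$. Hence $\dim E_j\ge\dim\Pi_j^0$. On the other hand, $\D$ maps $E_j$ injectively into $\Pi_j^0$, since $\nabla V(0)=0$. It is therefore a bijection. Thus every $h\in\Pi_k^0$ has a unique polynomial $Gh$ with
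\begin{equation}\label{eq:G}
\D(Gh)=h,\qquad Gh(0)=0,\qquad\deg Gh\le\deg h+2 .
\end{equation}

Let $J(x)$ be the Jacobian matrix of $(Gx_1,\dots,Gx_d)$. Its entries have degree at most two, and
\begin{equation}\label{eq:J}
J(x)\nabla V(x)=x .
\end{equation}
So the origin is the only critical point of $V$. In particular, it is the point $x_0$ if $P$ is symmetric or radially decreasing. Differentiating \eqref{eq:J} gives $J(0)A=I$, where $A=\nabla^2V(0)$. Hence $A$ is positive definite, and after a rotation $A=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$. Moreover $\nabla V=J^{-1}x$ is rational on the dense open set $\{\det J\neq0\}$, which contains the origin.

If $d=1$, then $J(0)>0$, and $J$ has no other zero by \eqref{eq:J}. So $J$ is a positive constant or a positive quadratic, and $V'=x/J$ gives (b). From now on $d\ge2$.

\subsection{Invariance of the Coordinate Hyperplanes}

We claim that
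\begin{equation}\label{eq:inv}
\partial_iV=0\quad\text{on }\{x_i=0\},\qquad i=1,\dots,d.
\end{equation}
Suppose that this fails, say for $i=1$, and write $x=(x_1,y)$ with $y=(x_2,\dots,x_d)$. The polynomial $\det J(0,y)$ is non-zero at $y=0$. So $\partial_1V(0,y)$ is a non-zero rational function that is regular at the origin. Let $\psi(y)=\sum_{|\alpha|=j}\psi_\alpha y^\alpha$ be the lowest non-zero form in its Taylor series. As $A$ is diagonal, $j\ge2$.

Give $x_1$ weight $j$ and the other variables weight one. On formal power series, $\D$ is the sum of the weight-preserving operator
\[
\D_0=(\lambda_1x_1+\psi(y))\,\partial_1+\sum_{l\ge2}\lambda_lx_l\,\partial_l
\]
and terms that raise the weight. Let $x(t)$ be an orbit of the vector field $-\D_0$. It tends to zero exponentially fast, so every polynomial $u$ with $u(0)=0$ satisfies
\begin{equation}\label{eq:rep}
u(x(0))=\int_0^\infty(\D_0u)(x(t))\,dt .
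\end{equation}

Let $g=G(x_1^k)$, and let $g_0$ be its part of lowest weight. By \eqref{eq:rep}, $\D_0g_0\ne0$. Hence $\D_0g_0=x_1^k$, and $g_0$ has weight $kj$. The orbit started at $(0,y)$ has
\[
x_1(t)=-\sum_{|\alpha|=j}\psi_\alpha\kappa_\alpha(t)y^\alpha,\qquad\kappa_\alpha(t)=\int_0^t\exp\Big(-\lambda_1(t-s)-s\sum_{l\ge2}\alpha_l\lambda_l\Big)ds>0 .
\]
Take the lexicographically largest $\alpha$ with $\psi_\alpha\ne0$. By \eqref{eq:rep}, the coefficient of $y^{k\alpha}$ in $g_0(0,y)$ is $(-\psi_\alpha)^k\int_0^\infty\kappa_\alpha^k\,dt\neq0$. Therefore
\[
kj\le\deg g\le k+2,
\]
which forces $k=j=2$. This proves \eqref{eq:inv} for $k\ge3$. It also proves it for symmetric $P$, for which $j$ is odd.

\subsection{The Case $k=j=2$}

Here $d=2$ or $P$ is radially decreasing. The polynomial $g=G(x_1^2)$ has degree at most four and lowest weight four, so
\[
g=R_4(y)+x_1\big(R_2(y)+R_3(y)\big)+x_1^2S(x),
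\]
where $R_m$ is a form of degree $m$ and $S\in\Pi_2$. By \eqref{eq:rep}, $R_4=g_0(0,\cdot)$ is non-negative, and we have seen that it is non-zero.

Let $\omega$ maximise $R_4$ on the unit sphere of $\{x_1=0\}$, and put $r_m=R_m(\omega)$. Then $r_4>0$ and $\nabla R_4(\omega)=4r_4\omega$. At $x=t\omega$ we have $\D g=0$, which after division by $t^2$ reads
\begin{equation}\label{eq:line}
4r_4\,t\,\frac d{dt}V(t\omega)=-(r_2+r_3t)\,\partial_1V(t\omega).
\end{equation}
As $t\to0$, the left side has exact order $t^2$, while $\partial_1V(t\omega)=O(t^2)$. Hence $r_2\ne0$.

Suppose first that $r_3\ne0$. By \eqref{eq:line}, the function $t\mapsto V(t\omega)$ has a critical point at $t_0=-r_2/r_3\neq0$. This is impossible if $P$ is radially decreasing. If $d=2$, then $\frac d{dt}V(t\omega)$ and $\partial_1V(t\omega)$ are the two components of $\nabla V(t\omega)$, so they have no common zero with $t\ne0$. By \eqref{eq:line}, $t_0$ is then the only non-zero critical point of $V(t\omega)$, and the derivative changes sign there. This is impossible for a function that has its minimum at $0$ and tends to $+\infty$ in both directions.

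Hence $r_3=0$, and the quartic part of $g$ has gradient $4r_4\omega$ at $\omega$. Use the coordinates $x=(\omega+w)/\zeta$, with $w\perp\omega$ and $\zeta>0$. The map $\Gamma(\zeta,w)=\zeta^3\nabla g((\omega+w)/\zeta)$ is polynomial, with $\Gamma(0,0)=4r_4\omega$. After the time change $dt=\zeta^2ds$, the flow $\dot x=\nabla g$ becomes
\[
\frac{d\zeta}{ds}=-\zeta\,\omega\cdot\Gamma,\qquad\frac{dw}{ds}=\Gamma-(\omega\cdot\Gamma)(\omega+w).
\]
The point $(0,0)$ is an equilibrium. The stable manifold theorem \citep{kelley1967} states that an equilibrium of a smooth vector field, hyperbolic or not, has a local invariant manifold that is tangent to the stable subspace of the linearisation and on which orbits converge to it exponentially fast.

Here the coordinate $\zeta$ is a left eigenvector of the linearisation, with eigenvalue $-4r_4<0$. It is therefore not identically zero on the stable subspace. So some orbit with $\zeta>0$ converges exponentially to $(0,0)$. Along it $\|x\|\ge1/\zeta\to\infty$, while
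\[
\frac{dV}{ds}=\zeta^2\D g=\zeta^2x_1^2=w_1^2
\]
is integrable. This contradicts $V\to\infty$, and completes the proof of \eqref{eq:inv}.

\subsection{Restriction to the Axes}

By \eqref{eq:inv}, $\partial_iV=x_ia_i(x)$ with $a_i$ smooth and $a_i(0)=\lambda_i$. Let $1\le|\alpha|\le2$, and note that $\D(x^\alpha u)=x^\alpha(\D u+(\alpha\cdot a)u)$. The operator $\D+\alpha\cdot a$ maps $x^\gamma$ to $((\alpha+\gamma)\cdot\lambda)x^\gamma$ plus terms of higher degree, so it is invertible on formal power series. For the same reason, $\D$ is injective on series without constant term. It follows that $Gx^\alpha$ is divisible by $x^\alpha$. By \eqref{eq:G}, $Gx^\alpha=x^\alpha u_\alpha$ with $u_\alpha\in\Pi_2$, and
\begin{equation}\label{eq:u}
\D u_\alpha+(\alpha\cdot a)u_\alpha=1\quad\text{on }\R^d .
\end{equation}

Fix $i$ and restrict to the axis $x=te_i$, on which $\D=ta_i\,d/dt$. For $\alpha=e_i$, \eqref{eq:u} shows that $D=1/a_i$ is a polynomial in $t$ of degree at most two, without real zeros. Fix $l\ne i$ and let $b=a_lD$. This function is continuous on $\R$, and $b(0)=\lambda_l/\lambda_i>0$. Taking $\alpha=e_l$, $2e_l$ and $e_i+e_l$ in \eqref{eq:u} gives non-zero polynomials $u,v,w$ in $t$, of degree at most two, with
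\begin{equation}\label{eq:three}
tu'+bu=tv'+2bv=tw'+(1+b)w=D .
\end{equation}

We show that $b$ is constant. By \eqref{eq:three}, $b$ is rational and its reduced denominator divides $u$, $v$ and $w$. This denominator has no real zero, so its degree is zero or two. If $b$ is a polynomial, then $\deg b\le2$ because $\deg(bu)\le2$. A non-constant $b$ therefore falls into one of two cases.

\emph{The denominator has degree two, or $b$ is a polynomial of degree two.} Then $u,v,w$ are proportional, being constant multiples of the denominator. Write $v=\kappa u$ and $w=\kappa'u$. Equation \eqref{eq:three} gives $\kappa(D+bu)=D$ and $\kappa'(D+u)=D$. So $bu$ and $u$ are both constant multiples of $D$, and $b$ is constant after all.

\emph{We have $b=\beta+\gamma t$ with $\beta>0$ and $\gamma\neq0$.} Then $u,v,w$ have degree at most one. Write $D=D_0+D_1t+D_2t^2$. Comparing coefficients in $tu'+(\beta+\gamma t)u=D$ gives
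\[
D_1=\frac\gamma\beta D_0+\frac{1+\beta}\gamma D_2 .
\]
The equations for $v$ and $w$ give the same relation with $(\beta,\gamma)$ replaced by $(2\beta,2\gamma)$ and by $(\beta+1,\gamma)$. The first two relations imply $D_2=0$. The first and third then imply $D_0=0$, although $D_0=1/\lambda_i$.

Thus $b\equiv\lambda_l/\lambda_i$. Writing $\lambda_iD=1+\sigma_it+\tau_it^2$, we have shown that
\begin{equation}\label{eq:axis}
a_l(te_i)=\frac{\lambda_l}{1+\sigma_it+\tau_it^2}\qquad\text{for all }i\text{ and }l .
\end{equation}

\subsection{Recovery of the Density}

By \eqref{eq:inv}, no monomial in the Taylor series of $V$ contains a variable to the power exactly one. In particular, the coefficient of $x_ix_l^2$ is zero for $l\ne i$. By \eqref{eq:axis} this coefficient is $-\lambda_l\sigma_i/2$. Since $d\ge2$, every $\sigma_i$ vanishes.

The only possible cubic terms are the $x_i^3$, and \eqref{eq:axis} now shows that their coefficients vanish. The only possible quartic terms are $x_i^4$ and $x_i^2x_l^2$, with coefficients
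\[
-\tfrac14\lambda_i\tau_i\qquad\text{and}\qquad-\tfrac12\lambda_l\tau_i=-\tfrac12\lambda_i\tau_l
\]
respectively. So $\tau=\tau_i/\lambda_i$ does not depend on $i$, and the quartic part of $V$ is $-\frac\tau4(x^\top Ax)^2$. Consequently
\[
(1+\tau x^\top Ax)\nabla V=Ax+O(\|x\|^4).
\]
Multiplying by $J$ and using \eqref{eq:J} gives $(1+\tau x^\top Ax)x=J(x)Ax+O(\|x\|^4)$. The two polynomials here have degree at most three, so they are equal. Cancelling $J$ on the dense set where it is invertible, we obtain
\[
(1+\tau x^\top Ax)\nabla V=Ax\qquad\text{on }\R^d .
\]
If $\tau<0$, the left side vanishes at some $x\ne0$, which is impossible. If $\tau=0$, then $P$ is Gaussian. If $\tau>0$, then $p\propto(1+\tau x^\top Ax)^{-1/(2\tau)}$, which is a multivariate $t$ density with $\nu=1/\tau-d$. \qed

\section{Proof of Theorem \ref{thm:light}}\label{app:light}

In both parts, Proposition~\ref{prop:dual} gives a polynomial $f$ with $\A f=h$. In (a) we take $h=\E_P[\theta\cdot x]-\theta\cdot x$, and in (b) we take $h=\E_P\|x\|^2-\|x\|^2$. Then $\deg f\le2$, by Proposition~\ref{prop:degree}(ii) in (a), and by (ii) and (iii) together in (b). So $\nabla f=Bx+v$ with $B$ symmetric. The flow is complete, and \eqref{eq:mass} gives
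\begin{equation}\label{eq:one}
\E_P[e^{I_t}]=1\qquad\text{for all }t\in\R .
\end{equation}
By Fatou's lemma, $I_t$ cannot tend to $+\infty$ on an open set as $t\to\infty$ or as $t\to-\infty$.

\subsection{Linear Statistics}

Let $\theta_\lambda$ be the projection of $\theta$ onto the eigenspace of $B$ with eigenvalue $\lambda$. Up to an affine function of $s$,
\[
\theta\cdot\varphi_sx=\sum_{\lambda\ne0}e^{\lambda s}\,\theta_\lambda\cdot(x+v/\lambda).
\]
Suppose that $B\theta\ne0$, and choose $\lambda$ of largest modulus with $\theta_\lambda\ne0$. As $\lambda t\to+\infty$, the term with this $\lambda$ dominates, and $I_t\to+\infty$ on an open half-space. This is impossible, so $B\theta=0$.

Hence $\theta\cdot\varphi_sx=\theta\cdot x+s\,\theta\cdot v$, and \eqref{eq:one} becomes
\[
\E_P\exp\big(t(\E_P[\theta\cdot x]-\theta\cdot x)\big)=\exp(t^2\,\theta\cdot v/2).
\]
So $\theta\cdot x$ is Gaussian, with variance $\theta\cdot v$. If the mean vector is determined, this holds for every $\theta$, and $P$ is Gaussian.

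\subsection{The Squared Norm}

Suppose that $B$ has a unit eigenvector $e$ with eigenvalue $\lambda\le0$, and choose its sign so that $e\cdot v\le0$. The function $\xi(s)=e\cdot\varphi_{-s}x$ satisfies $\xi'=-\lambda\xi-e\cdot v$, so it is non-decreasing if $\xi(0)>0$. On the half-space $e\cdot x>(1+\E_P\|x\|^2)^{1/2}$ we then have $I_{-t}\ge t$ for all $t>0$, which is impossible. So $B$ is positive definite.

Translate so that $v=0$. Then $Bx\cdot\nabla V=\Delta f-h$ is a polynomial in $\Pi_2^0$. Since $Bx\cdot\nabla$ is a bijection of $\Pi_2^0$, there is $V_0\in\Pi_2^0$ with $Bx\cdot\nabla(V-V_0)=0$. The continuous function $V-V_0$ is constant along the orbits $e^{tB}x$, all of which tend to the origin as $t\to-\infty$. Hence $V-V_0$ is constant, and $P$ is Gaussian. \qed

\end{document}
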